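# Bounded correlation clustering on complete graphs: a constant factor for false negatives

Claude

*Autonomous unpublished manuscript*

**Abstract** In bounded correlation clustering, introduced by Geerts and Ndindi, a user gives separate bounds $\mu_{\rm fn}$ and $\mu_{\rm fp}$ on the false negatives and false positives of a clustering. Even on complete graphs, the known guarantees for both kinds of error deteriorate as the ratio $r=\mu_{\rm fp}/\mu_{\rm fn}$ grows. We show that the tighter bound can be met up to an absolute constant. Consider a complete graph with unit weights and bounds $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$ that some clustering satisfies. For every fixed $\alpha>2$ and $p>(\alpha+2)/(\alpha-2)$, we find in deterministic polynomial time a clustering with at most $\alpha\mu_{\rm fn}$ false negatives and $O(r^p)\,\mu_{\rm fp}$ false positives. For integer weights in $[1,W]$, the first guarantee is unchanged and the second is multiplied by $W^{p+1}$. The usual linear relaxation cannot certify such a result. Under the Small-Set Expansion Hypothesis, the two factors cannot both be constant unless P = NP.

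**Keywords** Correlation clustering · Error bounds · Approximation algorithms · Flow diffusion

## 1 Introduction

In correlation clustering [3], pairs of objects are labeled "+" (similar) or "−" (dissimilar), and one looks for a partition that respects these labels. A partition can err in two ways. It may separate a similar pair, a *false negative*, or join a dissimilar pair, a *false positive*.

These errors need not be equally harmful. When records are grouped before a search for duplicates, a false positive costs one extra comparison, whereas a false negative loses a duplicate. Geerts and Ndindi [12] therefore let the user bound the two errors separately, by $\mu_{\rm fn}$ and $\mu_{\rm fp}$. Their algorithm deletes edges until the bounds can be met. The deleted weight is at most

$$4\ln(|E^-|+1)\,(\Delta^*+\mu_{\rm fn}+\mu_{\rm fp}),\tag{1}$$

where $\Delta^*$ is the least weight that must be deleted. Since (1) depends on the sum of the bounds, a generous bound on one error weakens the guarantee for the other.

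On complete graphs the total error can be approximated within a constant [3, 6], so one may hope for more. Let $r=\mu_{\rm fp}/\mu_{\rm fn}\ge1$. For unit weights, the algorithm of Jafarov et al. [16] meets both bounds within a factor $6+4\ln r$ (Sect. 7). When $r$ is large, the user thus loses a large factor on the error that matters more.

We show that the dependence on $r$ can be moved entirely to the false positives. Our contributions are as follows.

- For complete graphs with unit weights and satisfiable bounds $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$, we meet the bound on false negatives within a factor $2+\varepsilon$ and the bound on false positives within a factor $O_\varepsilon(r^{O(1/\varepsilon)})$. Alternatively, we obtain the factors $O(1/\varepsilon)$ and $O_\varepsilon(r^{1+\varepsilon})$. The running time is polynomial for all $r$. Edge weights affect only the second factor (Theorem 1).
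- We show that, under the Small-Set Expansion Hypothesis, it is NP-hard to obtain two constant factors (Proposition 1).
- For the same graphs, we obtain repairs whose weight is bounded without the logarithm and the term $\mu_{\rm fp}$ in (1), in exchange for a revised bound on false positives. We also compute one nested sequence of clusterings that serves all satisfiable bounds $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$.

To our knowledge, this is the first polynomial-time algorithm whose first factor is independent of $r$ and whose second is polynomial in $r$. It replaces region growing by *flooding*: we place mass on the neighbors of a vertex and repeatedly push it through the most congested cut.

*Organization of the paper.* Section 2 explains why a new kind of region is needed. Section 3 states the problem and the main theorem, and proves the hardness result. Section 4 reduces the problem to finding a single profitable cluster. The algorithm is given and analyzed in Sect. 5, and applied to user interaction in Sect. 6. Section 7 discusses related work and Sect. 8 concludes.

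## 2 Motivating example

We first adapt the standard expander example [8, 13] to two error bounds.

**Example 1** The linear relaxation in [12] assigns a fractional error $x_e\in[0,1]$ to each edge. For every negative edge $uv$ and every path $P$ of positive edges from $u$ to $v$, it requires $x_{uv}+\sum_{e\in P}x_e\ge1$.

Let the positive edges form a cubic graph on $n$ vertices in which at least $c|A|$ edges leave every set $A$ with $|A|\le n/2$, for a constant $c>0$. All other pairs are negative. Fix $k$ and let $n$ be large. Put $x_e=1/k$ on positive edges. On a negative edge, put $x_e=1$ if its ends are at distance less than $k$, and $x_e=0$ otherwise. This solution satisfies the bounds $\mu_{\rm fn}=\lceil 3n/(2k)\rceil$ and $\mu_{\rm fp}=2^kn$, whose ratio is $r\le k2^k$.

An actual clustering either has a cluster with more than $n/2$ vertices, and thus $\Omega(n^2)$ false positives, or has at least $cn/2=\Omega(\log r)\,\mu_{\rm fn}$ false negatives. The relaxation therefore loses a factor $\Omega(\log r)$ on false negatives, even if false positives may grow by an arbitrary factor depending on $k$. □

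The next example conveys the idea behind our regions.

**Example 2** Suppose that near a vertex $v$ the positive edges form a tree in which every vertex has three children. An unknown cluster $S$ contains $v$ and, down to depth $j$, two children of each of its vertices. If mass starts at $v$ and is split evenly among children, then a fraction $(2/3)^j$ reaches depth $j$ inside $S$. This loss is exponential in the depth, but only polynomial in $|S|$.

Now replace every vertex by $D$ copies and every edge by a complete bipartite graph. The cluster becomes $D$ times larger, while the fraction of mass that it retains stays the same. □

We will show that, on any complete signed graph, the loss can be bounded in terms of $r$ and the largest weight alone.

## 3 Bounded correlation clustering on complete graphs

Let $G=(V,E^+\cup E^-,w)$ have $n$ vertices. We assume that $G$ is *complete*, i.e., every pair of distinct vertices belongs to exactly one of $E^+$ and $E^-$. Weights are positive integers, and $W$ is the largest of them.

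For disjoint sets $A,B$, let $w(A,B)$ be the weight of the *positive* edges between them. Put $\delta(A)=w(A,V\setminus A)$, and write $\delta(v)$ for $\delta(\{v\})$.

A clustering $\mathcal C$ is a partition of $V$. Its false negatives have weight $w_{\rm fn}(\mathcal C)=\frac12\sum_{S\in\mathcal C}\delta(S)$. Its false positives are the negative edges inside clusters, and have weight $w_{\rm fp}(\mathcal C)$. It is *valid* if $w_{\rm fn}(\mathcal C)\le\mu_{\rm fn}$ and $w_{\rm fp}(\mathcal C)\le\mu_{\rm fp}$.

### 3.1 Problem statement

**Problem 1** ($(\alpha,\beta)$-BOUNDED CORRELATION CLUSTERING) Given a complete graph $G$ and integers $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$, either report correctly that no valid clustering exists, or find a clustering $\mathcal C$ with $w_{\rm fn}(\mathcal C)\le\alpha\mu_{\rm fn}$ and $w_{\rm fp}(\mathcal C)\le\beta\mu_{\rm fp}$. □

**Theorem 1** *Fix rationals $\alpha>2$ and $p>(\alpha+2)/(\alpha-2)$. There is a constant $C=C(\alpha,p)$ such that Problem 1 can be solved in deterministic polynomial time with*

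$$\beta=C\,W^{p+1}r^p,\qquad r=\mu_{\rm fp}/\mu_{\rm fn}.$$

For example, with unit weights one can take $\alpha=7$ and $\beta=O(r^2)$. The proof occupies Sects. 4 and 5.

### 3.2 Intractability result

We first show that $\beta$ cannot be constant as well. We use the following consequence of the Small-Set Expansion Hypothesis (SSEH) [21].

Let a graph $H$ be given by symmetric weights $h_{uv}\ge0$ with $\sum_{u,v}h_{uv}=1$. Put $\nu(A)=\sum_{u\in A}\sum_vh_{uv}$ and $\partial(A)=\sum_{u\in A,v\notin A}h_{uv}$. Under SSEH there is a constant $c>0$ such that, for every integer $k\ge2$ and all sufficiently small $\eta>0$, it is NP-hard to distinguish the following cases.

- *Yes:* the vertices can be partitioned into $k$ sets $A$, each with $\nu(A)=1/k$ and $\partial(A)\le2\eta/k$.
- *No:* every set with $1/4\le\nu(A)\le3/4$ has $\partial(A)\ge c\sqrt\eta$.

This is Theorem 3.5 of Raghavendra, Steurer and Tulsiani [22], with the Gaussian expansion estimated as in their Corollary 3.6.

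**Proposition 1** *Under SSEH, Problem 1 is NP-hard for all constants $\alpha,\beta\ge1$, even with unit weights.*

*Proof* Fix $k>16\beta$ and a small $\eta$ such that $1/\eta$ is an integer. Let $H$ have $N$ vertices. We may assume that $\nu(u)\le1/k$ for all $u$, since otherwise $H$ is not a yes-instance. Put $D=N^2/\eta$ and $Q=kND$.

Replace each vertex $u$ by a positive clique on $D+\lfloor Q\nu(u)\rfloor$ vertices. Join the cliques of distinct $u,v$ by $\lfloor Dh_{uv}\rfloor$ positive edges, and make all other pairs negative. Set $\mu_{\rm fn}=N^2$ and $\mu_{\rm fp}=2Q^2/k$.

In the yes-case, the $k$ sets give clusters with at most $2Q/k$ vertices each. There are at most $\eta D=N^2$ false negatives and at most $2Q^2/k$ false positives. This clustering is valid.

In the no-case, suppose that $w_{\rm fn}(\mathcal C)\le\alpha N^2$ and $w_{\rm fp}(\mathcal C)\le\beta\mu_{\rm fp}<Q^2/8$. Splitting a clique costs at least $D-1>\alpha N^2$, so $\mathcal C$ corresponds to a partition of $H$. A part $A$ with $\nu(A)>3/4$ would contain at least

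$$\tfrac12Q^2\,\nu(A)\bigl(\nu(A)-\tfrac1k\bigr)-\tfrac D2\ \ge\ \tfrac18Q^2$$

negative edges. Hence there is no such part, and some union of parts has measure in $[1/4,3/4]$. It follows that $w_{\rm fn}(\mathcal C)\ge cD\sqrt\eta-N^2=(c/\sqrt\eta-1)N^2$. For small $\eta$ this exceeds $\alpha N^2$, a contradiction.

An algorithm for Problem 1 thus returns a clustering in the yes-case and cannot do so in the no-case. □

## 4 The profitable cluster problem

Our algorithm improves a clustering by creating one new cluster at a time. In this section we describe such a step, and show that it can be optimized inside any given region.

We use the following parameters throughout:

$$K=\frac{p+1}{p-1},\qquad \kappa=\frac{\min\{1,\alpha-2K\}}9,\qquad \lambda=\frac\kappa r,\qquad \rho=\frac{\lambda}{12K(p+1)W}.$$

The assumption on $p$ gives $p>1$ and $2<2K<\alpha$. Note also that $p=(K+1)/(K-1)$. Choose an integer $L$ and define $\gamma$ by

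$$2(p+1)(3/\rho)^p\le L\le4(p+1)(3/\rho)^p,\qquad \gamma=\frac\lambda{4L}.\tag{2}$$

### 4.1 Profitable clusters and their relation to bounded correlation clustering

Ignoring the weights, compute a *reference clustering* $\mathcal R$ by the deterministic algorithm of Charikar, Guruswami and Wirth [6]. On a complete graph, its number of errors is at most four times the minimum. Thus, if a valid clustering exists, $\mathcal R$ errs on at most $4(\mu_{\rm fn}+\mu_{\rm fp})\le8\mu_{\rm fp}$ pairs.

For $S\subseteq V$, let $\mathrm{sep}(S)$ count the pairs in $S$ that $\mathcal R$ separates. Let $\mathrm{bad}(S)$ count the pairs in $S$ that are negative or separated by $\mathcal R$. Both quantities extend to clusterings by summing over clusters. Our potential is

$$\Phi(\mathcal C)=w_{\rm fn}(\mathcal C)+\gamma\,\mathrm{sep}(\mathcal C).$$

This is a sum of nonnegative contributions of pairs. Dividing each contribution equally between the two vertices of the pair defines *prices* $\pi(v)$, with $\pi(V)=\Phi(\mathcal C)$.

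**Problem 2** (PROFITABLE CLUSTER) Given $\mathcal C$, find a set $T$ such that $\pi(T)>\delta(T)+\gamma\,\mathrm{sep}(T)$. □

Let $\mathcal C_T$ be obtained by removing the vertices of $T$ from their clusters and making $T$ a new cluster. Define also

$$g(S)=\pi(S)-K\delta(S)-\lambda\,\mathrm{bad}(S).$$

**Lemma 1**

*(a) If $T$ is profitable, then $\Phi(\mathcal C_T)<\Phi(\mathcal C)$.*

*(b) If a valid clustering exists and $\Phi(\mathcal C)>\alpha\mu_{\rm fn}$, then $g(S)>0$ for some set $S$.*

*Proof* (a) Pairs disjoint from $T$ are unaffected. The other pairs contribute at least $\pi(T)$ before the change, and exactly $\delta(T)+\gamma\,\mathrm{sep}(T)$ after it.

(b) Let $\mathcal O$ be valid. A bad pair inside one of its clusters is a false positive of $\mathcal O$ or a false negative of $\mathcal R$. Hence $\mathrm{bad}(\mathcal O)\le9\mu_{\rm fp}$, and

$$\sum_{S\in\mathcal O}g(S)\ \ge\ \Phi(\mathcal C)-2K\mu_{\rm fn}-9\lambda\mu_{\rm fp}\ \ge\ \Phi(\mathcal C)-\alpha\mu_{\rm fn}>0.\qquad\square$$

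A minimal set with $g(S)>0$ has useful structure. For $A\subseteq S$ we write

$$\mathrm{in}(A)=w(A,S\setminus A),\qquad \mathrm{out}(A)=w(A,V\setminus S),$$

so that $\delta(A)=\mathrm{in}(A)+\mathrm{out}(A)$.

**Lemma 2** *Let $S$ be inclusion-minimal with $g(S)>0$, and put $s=|S|$. Let $Z$ be a cluster of $\mathcal R$ that maximizes $|Z\cap S|$. Every nonempty $A\subseteq S$ satisfies*

$$\pi(A)>K\bigl(\mathrm{out}(A)-\mathrm{in}(A)\bigr)+\frac{\lambda s}4\,|A\setminus Z|,\tag{3}$$

$$\mathrm{in}(A)\ge\frac\lambda{3K}\,|A|\,|S\setminus A|.\tag{4}$$

*Proof* Put $B=S\setminus A$. By minimality, $g(B)\le0<g(S)$. Since $\delta(S)-\delta(B)=\mathrm{out}(A)-\mathrm{in}(A)$, we obtain

$$\pi(A)>K\bigl(\mathrm{out}(A)-\mathrm{in}(A)\bigr)+\lambda\bigl(\mathrm{bad}(S)-\mathrm{bad}(B)\bigr).$$

A cluster of $\mathcal R$ other than $Z$ contains at most $s/2$ vertices of $S$. Each vertex of $A\setminus Z$ therefore belongs to at least $s/2$ bad pairs in $S$. Each such pair is counted at most twice, so $\mathrm{bad}(S)-\mathrm{bad}(B)\ge s|A\setminus Z|/4$. This proves (3).

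For (4), we may assume that $B\neq\emptyset$. Let $b$ be the number of bad pairs between $A$ and $B$. By minimality,

$$0\ge g(A)+g(B)=g(S)-2K\,\mathrm{in}(A)+\lambda b.$$

Positive edges have weight at least one, so $b\ge|A||B|-\mathrm{in}(A)$. Hence $(2K+\lambda)\,\mathrm{in}(A)\ge\lambda|A||B|$. As $\lambda\le K$, inequality (4) follows. □

### 4.2 An exact solution inside a region

For a *region* $U\subseteq V$, a cluster $Z\in\mathcal R$ and a set $T\subseteq U$, define

$$\mathrm{gain}_{U,Z}(T)=\pi(T)-\delta(T)-\gamma\,|U|\,|T\setminus Z|.$$

Every pair counted by $\mathrm{sep}(T)$ has a vertex outside $Z$, so $\mathrm{sep}(T)\le|U|\,|T\setminus Z|$. A set of positive gain is therefore profitable.

**Observation 1** *For given $U$ and $Z$, a set of maximum gain can be found by one minimum cut computation.*

Indeed, the gain has the form $z(T)-\delta(T)$ for suitable vertex weights $z$. Take the graph of positive edges, add a source and a sink, and merge $V\setminus U$ into the sink. Join each $u\in U$ to the source if $z(u)>0$ and to the sink otherwise, with capacity $|z(u)|$. The cut that puts $T$ on the source side has capacity $\delta(T)-z(T)$ plus a constant.

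It remains to find polynomially many regions, one of which contains a set of positive gain.

## 5 The BFlood approximation algorithm

### 5.1 Algorithm BFlood

The procedure **Flood** distributes a mass $M$ over the positive neighbors of a vertex $v$. Each vertex can hold one unit. In every round, the procedure selects the set with the largest excess mass per unit of remaining boundary. It adds this set to the region and pushes the excess evenly across that boundary. For $X\subseteq V\setminus U$, write $\delta_U(X)=w(X,V\setminus(U\cup X))$.

> **Flood**$(v,M)$, where $\delta(v)>0$
>
> 1. If the component of $v$ in $(V,E^+)$ has at most $M$ vertices, return it.
> 2. Set $U:=\emptyset$. Set $m(u):=Mw_{uv}/\delta(v)$ if $uv\in E^+$, and $m(u):=0$ otherwise.
> 3. While some vertex has mass greater than one:
>    - among the sets $X\subseteq V\setminus U$ with $\delta_U(X)>0$, choose one that maximizes $h=(m(X)-|X|)/\delta_U(X)$;
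>    - for every $u\notin U\cup X$, increase $m(u)$ by $h\cdot w(X,\{u\})$;
>    - set $m(u):=1$ for every $u\in X$, and set $U:=U\cup X$.
> 4. Return $U$.

The main algorithm computes its regions once and then performs a local search.

> **BFlood**$(G,\mu_{\rm fn},\mu_{\rm fp})$
>
> 1. If $W\ge n^2$, return $\{V\}$.
> 2. Compute $\mathcal R$. If it errs on more than $8\mu_{\rm fp}$ pairs, report that no valid clustering exists. Otherwise set $\mathcal C:=\mathcal R$.
> 3. Let $\mathcal U$ consist of all singletons and all regions **Flood**$(v,Ls)$ with $\delta(v)>0$ and $s\in\{1,\dots,n\}$.
> 4. While $\Phi(\mathcal C)>\alpha\mu_{\rm fn}$:
>    - maximize $\mathrm{gain}_{U,Z}(T)$ over $U\in\mathcal U$, $Z\in\mathcal R$ and $T\subseteq U$;
>    - if the maximum is positive, set $\mathcal C:=\mathcal C_T$; otherwise report that no valid clustering exists.
> 5. Return $\mathcal C$.

### 5.2 Correctness and approximation guarantee

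Consider a run of **Flood** that does not return in line 1. Let $X_j$ and $h_j$ be chosen in round $j$. Let $U_j$ and $m_j$ be the region and the masses after that round, with $U_0=\emptyset$ and $m_0$ the initial masses. We abbreviate $\delta_{U_j}$ to $\delta_j$.

**Lemma 3** *The procedure* **Flood** *is well defined and returns at most $M$ vertices. Moreover, $h_1\ge h_2\ge\dots>0$, and*

$$m_{j-1}(Y)-|Y|\le h_j\,\delta_{j-1}(Y)\qquad\text{for all }Y\subseteq V\setminus U_{j-1}.\tag{5}$$

*Proof* We maintain the invariant that $m_j(Y)\le|Y|$ whenever $Y\subseteq V\setminus U_j$ and $\delta_j(Y)=0$. It holds for $j=0$, since all mass lies in a component with more than $M$ vertices.

Suppose that it holds before round $j$. A vertex of mass greater than one lies outside $U_{j-1}$ and, by the invariant, has a nonzero remaining boundary. Hence $X_j$ exists and $h_j>0$. The maximality of $h_j$ and the invariant give (5).

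For $Y\subseteq V\setminus U_j$ we have

$$\delta_{j-1}(X_j\cup Y)=\delta_{j-1}(X_j)-w(X_j,Y)+\delta_j(Y).$$

Apply (5) to $X_j\cup Y$ and subtract the equality that defines $h_j$. This gives

$$m_j(Y)-|Y|=m_{j-1}(Y)+h_jw(X_j,Y)-|Y|\le h_j\delta_j(Y).$$

So the invariant is preserved, and $h_{j+1}\le h_j$ if there is another round.

Finally, every round enlarges $U$, conserves the total mass, and keeps all masses nonnegative. Each vertex of $U$ holds one unit, so $|U|\le M$. □

The next lemma generalizes Example 2. Under its assumptions, $S$ loses only a constant factor of its mass each time the flooded part of its boundary doubles, and only $O(\log(1/\rho))$ doublings matter.

**Lemma 4** *Let $U$ be returned in line 4 of* **Flood**, *and let $S\subseteq V$. Suppose that every nonempty $A\subseteq S\cap U$ satisfies*

*(i) $p\cdot\mathrm{in}(A)>\mathrm{out}(A)$, and*

*(ii) $p\cdot\mathrm{in}(A)\ge\rho\,\delta(S)$ if $m_0(A)>m_0(S)/2$.*

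*Then $m_0(S)\le2(3/\rho)^p\,|S|$.*

*Proof* Let $t$ be the number of rounds. Put $A_j=S\cap U_j$, $\ell_j=\mathrm{out}(A_j)$ and $N_j=m_j(S)$. Then $0=\ell_0\le\dots\le\ell_t\le\delta(S)$. The stopping condition gives $N_t\le|S|$.

We first bound the loss in round $j$. Let $Y=X_j\cap S$, so that $\mathrm{out}(Y)=\ell_j-\ell_{j-1}$. The update rule gives

$$N_{j-1}-N_j=m_{j-1}(Y)-|Y|-h_j\,w(X_j,S\setminus U_j).$$

An edge counted by $\delta_{j-1}(Y)$ leads to $S\setminus U_j$ or to $V\setminus S$. Thus $\delta_{j-1}(Y)\le w(X_j,S\setminus U_j)+\mathrm{out}(Y)$, and (5) yields

$$N_{j-1}-N_j\le h_j(\ell_j-\ell_{j-1}).\tag{6}$$

Next, consider a positive edge $e$ from $A_j$ to $S\setminus U_j$. Its first end entered the region in some round $j'\le j$. In that round the edge delivered mass $h_{j'}w_e\ge h_jw_e$ to its second end, where this mass still lies. Summing over these edges gives

$$N_j\ge h_j\cdot\mathrm{in}(A_j).\tag{7}$$

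Let $i$ be the first index with $m_0(A_i)>m_0(S)/2$, or $i=t+1$ if there is none. Vertices outside the region never lose mass, so

$$N_{i-1}\ge m_0(S\setminus A_{i-1})\ge m_0(S)/2.$$

If $\delta(S)=0$, then (6) gives $N_{i-1}\le N_t\le|S|$ and we are done. Otherwise put $\tau=\rho\,\delta(S)$. For $i\le j\le t$, assumptions (i) and (ii) give $p\cdot\mathrm{in}(A_j)\ge\max\{\ell_j,\tau\}$. By (6) and (7),

$$N_{j-1}\le N_j\left(1+\frac{p\,(\ell_j-\ell_{j-1})}{\max\{\ell_j,\tau\}}\right)\le N_j\exp\left(p\int_{\ell_{j-1}}^{\ell_j}\frac{dx}{\max\{x,\tau\}}\right).$$

The integral over $[0,\delta(S)]$ equals $1+\ln(1/\rho)\le\ln(3/\rho)$. Multiplying over $j$, we obtain $N_{i-1}\le(3/\rho)^p|S|$, which proves the lemma. □

We now combine Lemmas 2 and 4. Inequality (3) supplies assumption (i). Inequality (4) supplies assumption (ii), with a value of $\rho$ that is independent of the size of the cluster.

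**Proposition 2** *If $g(S)>0$ for some set $S$, then $\mathrm{gain}_{U,Z}(T)>0$ for some $U\in\mathcal U$, $Z\in\mathcal R$ and $T\subseteq U$.*

*Proof* Take $S$, $s$ and $Z$ as in Lemma 2, and suppose that no gain is positive.

Let $U\in\mathcal U$ have at most $Ls$ vertices. Then $\gamma|U|\le\lambda s/4$, so every nonempty $A\subseteq S\cap U$ satisfies

$$\pi(A)\le\mathrm{in}(A)+\mathrm{out}(A)+\frac{\lambda s}4|A\setminus Z|.$$

Comparison with (3) gives $(K-1)\,\mathrm{out}(A)<(K+1)\,\mathrm{in}(A)$, that is,

$$\mathrm{out}(A)<p\cdot\mathrm{in}(A).\tag{8}$$

Let $v\in S$ maximize $d=\delta(v)$. Applying (8) to the region $\{v\}$, we find that $d>0$ and $\mathrm{in}(\{v\})>d/(p+1)$. Since $\mathrm{in}(\{v\})\le Ws$, and by the choice of $v$,

$$d<(p+1)Ws,\qquad\delta(S)\le sd.\tag{9}$$

Now let $U$ be the region **Flood**$(v,Ls)$. By Lemma 3, inequality (8) applies to it. By (4), the set $S$ is connected in $(V,E^+)$. If $U$ were returned in line 1, it would therefore contain $S$, and (8) would fail for $A=S$. So $U$ is returned in line 4. The initial mass on $S$ satisfies

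$$m_0(S)=\frac{Ls\cdot\mathrm{in}(\{v\})}d>\frac{Ls}{p+1}\ge2(3/\rho)^ps.\tag{10}$$

Assumption (i) of Lemma 4 is (8). To verify (ii), let $A\subseteq S\cap U$ satisfy $m_0(A)>m_0(S)/2$. The positive edges from $v$ to $A$ then have weight greater than $d/(2(p+1))$, so

$$|A|>\frac d{2(p+1)W}.$$

We distinguish three cases.

*Case 1: $|A|\le s/2$.* By (4) and (9),

$$\mathrm{in}(A)\ge\frac\lambda{3K}\cdot\frac d{2(p+1)W}\cdot\frac s2=\rho sd\ge\rho\,\delta(S).$$

*Case 2: $\mathrm{out}(A)\ge\delta(S)/2$.* By (8), $p\cdot\mathrm{in}(A)>\delta(S)/2\ge\rho\,\delta(S)$.

*Case 3: $|A|>s/2$ and $\mathrm{out}(A)<\delta(S)/2$.* Here $\mathrm{out}(S\setminus A)>\delta(S)/2$, and hence $|S\setminus A|>\delta(S)/(2d)$. By (4) and (9),

$$\mathrm{in}(A)\ge\frac\lambda{3K}\cdot\frac s2\cdot\frac{\delta(S)}{2d}\ge\rho\,\delta(S).$$

As $p>1$, assumption (ii) holds in every case. Lemma 4 now contradicts (10). □

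*Proof of Theorem 1* Put

$$C=8+\frac{16\alpha(p+1)}\kappa\left(\frac{36K(p+1)}\kappa\right)^p.$$

If **BFlood** returns in line 1, there are no false negatives, and the false positives weigh at most $Wn^2\le W^2\le\beta\mu_{\rm fp}$. So assume that $W<n^2$.

*Correctness.* Suppose that a valid clustering exists. Then $\mathcal R$ passes the test in line 2. By Lemma 1(b) and Proposition 2, every iteration of line 4 finds a positive gain. Hence the algorithm never reports infeasibility incorrectly.

*Approximation.* A clustering returned in line 5 has $\Phi(\mathcal C)\le\alpha\mu_{\rm fn}$. Therefore

$$w_{\rm fn}(\mathcal C)\le\alpha\mu_{\rm fn},\qquad \mathrm{sep}(\mathcal C)\le\frac{\alpha\mu_{\rm fn}}\gamma=\frac{4\alpha L}\kappa\,\mu_{\rm fp}.$$

Each false positive of $\mathcal C$ is a false positive of $\mathcal R$ or is counted by $\mathrm{sep}(\mathcal C)$. Using (2), we get

$$w_{\rm fp}(\mathcal C)\le W\left(8+\frac{4\alpha L}\kappa\right)\mu_{\rm fp}\le C\,W^{p+1}r^p\mu_{\rm fp}.$$

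*Running time.* There are at most $n^2$ calls to **Flood**, each with at most $n$ rounds. A set of maximum ratio is found by Dinkelbach's method. Starting from $h=0$, maximize $m(X)-|X|-h\,\delta_U(X)$ by a minimum cut, as in Observation 1. While the maximum is positive, replace $h$ by the ratio of the maximizer and repeat. The integer $\delta_U(X)\le n^4$ strictly decreases between successive maximizers of positive value. Each round of **Flood** multiplies a common denominator of the masses by at most $n^4$, so all numbers have polynomial length.

Each iteration of line 4 takes $O(n^3)$ minimum cut computations and, by Lemma 1(a), decreases $\Phi$. The value of $\Phi$ is determined by two integers, $w_{\rm fn}(\mathcal C)\le n^4$ and $\mathrm{sep}(\mathcal C)\le n^2$. There are thus $O(n^6)$ iterations. □

### 5.3 Remarks

The guarantee on false positives is informative only when $\beta\mu_{\rm fp}$ is below the total negative weight. This is the case, for example, for large graphs with many clusters of moderate size and $r,W=n^{o(1)}$. We have not tried to optimize $C$ or the running time.

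Theorem 1 also applies to LambdaCC [23]. For unit weights and after rescaling, its objective is $w_{\rm fn}+\theta w_{\rm fp}$, with a resolution parameter $\theta$. Let $0<\theta\le1$, let $\mathrm{OPT}$ be the optimal value, and let $\mathcal O$ attain it. If $\mathrm{OPT}<1$, the components of $(V,E^+)$ are optimal. Otherwise take $\mu_{\rm fn}=\lfloor\mathrm{OPT}\rfloor$ and $\mu_{\rm fp}=\max\{\mu_{\rm fn},w_{\rm fp}(\mathcal O)\}$, for which $r\le2/\theta$. By trying all pairs of bounds up to $n^2$, we obtain for any $\varepsilon>0$ a clustering with

$$w_{\rm fn}(\mathcal C)+\frac{\varepsilon\,\theta^{p+1}}{2^pC}\,w_{\rm fp}(\mathcal C)\le(\alpha+\varepsilon)\,\mathrm{OPT}.$$

Thus a constant factor is achievable for every $\theta\le1$ if the output is evaluated at a polynomially smaller resolution.

## 6 Interactive framework

In the framework of [12], the system proposes edges for deletion and may suggest revised error bounds. We give two uses of **BFlood** in this setting. Both concern complete graphs without immutable edges, and bounds $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$. The factors $\alpha$ and $\beta$ are those of Theorem 1.

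### 6.1 Repairs with a revised error bound

Recall that $\Delta^*$ is the least weight of a set of edges whose deletion leaves a graph with a valid clustering.

**Corollary 1** *In polynomial time one can compute an integer $k\le\Delta^*$, a set $\Delta E$ with $w(\Delta E)\le\alpha(\mu_{\rm fn}+k)$, and a clustering of the remaining graph that is valid for the bounds $\mu_{\rm fn}$ and $\beta(\mu_{\rm fp}+k)$.*

*Proof* Run **BFlood** with the bounds $\mu_{\rm fn}+k$ and $\mu_{\rm fp}+k$, for $k=0,1,\dots$, until it returns a clustering. A clustering that is valid after an optimal deletion satisfies these bounds in $G$ for $k=\Delta^*$. So the search stops at some $k\le\Delta^*$. It stops immediately if $W\ge n^2$, and otherwise $\Delta^*\le n^4$.

The ratio of the new bounds lies in $[1,r]$. The claim follows from Theorem 1 by letting $\Delta E$ consist of the false negatives of the returned clustering. □

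The number $k$ is also a certified lower bound on the weight of any repair for the original bounds.

### 6.2 Nested clusterings for changing bounds

A user who adjusts the bounds may prefer to see clusters split or merge, without being rearranged. The doubling technique for incremental problems [19] provides this.

**Corollary 2** *In polynomial time one can compute $O(\log(nW))$ clusterings, each refining the previous one, with the following property. For all bounds that admit a valid clustering, one of them has $w_{\rm fn}\le4\alpha\mu_{\rm fn}$ and $w_{\rm fp}\le2^{p+1}\beta\mu_{\rm fp}$.*

*Proof* For $0\le i\le\lceil\log_2(Wn^2)\rceil$, run **BFlood** with the bounds $(2^i,2^j)$, for $j=i,i+1,\dots$, until it returns a clustering $\mathcal C_i$. This happens at the latest when $2^j\ge Wn^2$, since $\{V\}$ is then valid. Let $\mathcal D_i$ be the common refinement of $\mathcal C_0,\dots,\mathcal C_i$. End the sequence with the clustering into singletons, which handles $\mu_{\rm fn}\ge Wn^2$.

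For other satisfiable bounds, choose $i$ with $\mu_{\rm fn}\le2^i<2\mu_{\rm fn}$. The search for $\mathcal C_i$ stops at some $2^j<2\mu_{\rm fp}$. Hence

$$w_{\rm fn}(\mathcal D_i)\le\alpha(1+2+\dots+2^i)\le4\alpha\mu_{\rm fn},$$

$$w_{\rm fp}(\mathcal D_i)\le w_{\rm fp}(\mathcal C_i)\le CW^{p+1}(2r)^p\cdot2\mu_{\rm fp}.\qquad\square$$

## 7 Related work

The closest work concerns correlation clustering with unequal error costs. Jafarov et al. [16] give a $(3+2\ln(1/a))$-approximation on complete graphs whose positive weights lie in $[aW,W]$ and whose negative weights are at least $aW$. If we divide our negative weights by $r$, a valid clustering costs at most $2\mu_{\rm fn}$. Their algorithm therefore solves Problem 1 with $\alpha=\beta=6+4\ln(rW)$. Its factor for false positives is better than ours, while its factor for false negatives is unbounded. For LambdaCC, constant factors are known when false positives are the more expensive error [23], and the linear relaxation has a logarithmic gap at small resolutions [13]. Recent improvements for complete graphs, such as [7, 11], concern the sum of the two errors.

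With many false positives allowed, the problem resembles partitioning a graph into small parts. When sizes may be exceeded by a constant factor, logarithmic approximations are known for that problem and for small-set expansion [1, 4]. Kwok and Lau [17] and Oveis Gharan and Trevisan [20] allow a polynomial increase in size and obtain a square-root guarantee on conductance. Our loss in false positives is independent of the sizes of the clusters and of their boundaries.

Several of our tools have precedents. **Flood** is a flow diffusion in the sense of [9, 24]; see also [25]. The guarantees in [9, 24] assume a seed set with a substantial overlap with the target, or suitable connectivity inside the target. Repeatedly removing a set of maximum ratio is the construction behind lexicographically optimal bases [10]. Improving a cut by a flow computation is due to Lang and Rao [18] and Andersen and Lang [2], and inequality (8) resembles the boundary-linkedness of [14]. The local search, with its factor two, is in the style of expansion moves [5]. Such moves were used for partitioning into bounded parts in [15] and for correlation clustering in [7].

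## 8 Conclusion

On complete graphs with satisfiable bounds $\mu_{\rm fp}\ge\mu_{\rm fn}\ge1$, the bound on false negatives can be met within a factor $2+\varepsilon$. The price is a factor on false positives that is polynomial in the ratio of the bounds and in the largest weight. Under SSEH some unbounded price is necessary, unless P = NP.

We have not determined the exact price. In particular, it remains open whether a constant factor for false negatives can be combined in polynomial time with a factor $O(r^\varepsilon)$ for false positives, for unit weights. It would also be useful to support immutable edges and to evaluate a faster implementation experimentally.
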